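\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newtheorem*{properties}{Properties}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\title{\bfseries The price of equivariance\\ for lossless emulation of waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:}
Geometric convolutions make an emulator respect the rotations and reflections of its pixel grid.
We show that this can conflict with being lossless, that is, nonexpansive and energy conserving.
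Take sound, light, or isotropic elastic waves in their usual variables, in dimension at least two.
No one-step rule of radius $m$, linear or not, that is equivariant and exact on affine images is lossless on a torus of sidelength greater than $4m$.
An ordinary convolution is able to be lossless as soon as $m$ reaches the fastest wave speed.
When the speed (the shear speed, for elasticity) is not a whole number of pixels per step, the least defect of an equivariant rule is $(\Theta(1)/m)^{2m}$.
We then determine which grid-symmetric linear wave systems do have a lossless equivariant emulator, for all tensor types in the plane and for tensors of order at most one in three dimensions.
If auxiliary channels are allowed, the least number of components per pixel in a lossless geometric convolution is $4$ for planar sound, $5$ for three-dimensional sound, and $9$ for Maxwell's equations.

\section{Introduction}

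The state of a physical simulation is often a grid of scalars, vectors, and tensors.
Gregory et al.\ \cite{gregory} call such a grid a \emph{geometric image}.
They prove that a linear map of geometric images commutes with the translations, rotations, and reflections of the grid exactly when it is a contracted convolution with an isotropic tensor filter.
The filters in their theorem are as large as the image.
Their networks use stacks of small filters instead, and in most of their fluid experiments these give more stable rollouts than ordinary networks do.

It is natural to ask how far this gain in stability can be pushed.
The simplest test is a wave without damping, such as sound in an inviscid fluid at rest.
The true dynamics neither amplifies errors nor loses energy.
An emulator with both properties can be rolled out forever without exploding or fading, and for a small enough time step one ordinary $3\times3$ convolution has both.

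An equivariant emulator of pressure and velocity cannot match this.
Consider a plane wave traveling along a grid axis.
Reflection symmetry confines it to two components, the pressure and the longitudinal velocity.
A local lossless map of two components that treats left and right alike can only move the wave by a whole number of pixels.
The same holds along a diagonal, where consecutive lines of pixels are $1/\sqrt2$ apart.
So the speed $c$ must satisfy both $c\in\Z$ and $\sqrt2\,c\in\Z$, and the wave cannot move.

\paragraph{Our contribution:}
We turn this observation into a sharp bound and determine what it takes to escape it.
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:systems} defines wave systems on geometric images.
Section~\ref{sec:equivariance} gives the lower bound for arbitrary nonlinear one-step local rules, with a matching construction for non-integer speeds.
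Section~\ref{sec:architectures} classifies the systems that have lossless equivariant emulators, in the plane and for tensor order at most one in three dimensions.
It also finds the fewest components needed for sound and light in these dimensions.
All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

Equivariant convolutions of vector and tensor fields go back to steerable networks \cite{cohen}, and they have been used for dynamics in \cite{wang,gregory}.
Norm-preserving convolutions are used to control the Lipschitz constants of networks \cite{li,su}.
In signal processing they are called paraunitary filter banks \cite{vaidbook}.

The closest impossibility results concern one or two components.
Meyer \cite{meyer} showed that local homogeneous unitary maps of a scalar field are trivial.
Vaidyanathan \cite{vaid} showed that a power-complementary pair of real linear-phase filters is trivial, which is essentially the one-dimensional step in the argument above.
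Bialynicki-Birula \cite{bb} constructed unitary lattice rules for the Weyl, Dirac, and Maxwell equations.
D'Ariano, Erba, and Perinotti \cite{dariano} classified two-component quantum walks under a notion of isotropy that does not require the full symmetry group of the cube.
We impose the full group and allow any stencil and any number of components, and our main lower bound allows nonlinear rules and approximate conservation.

The closest constructions are transmission-line schemes, also called waveguide meshes \cite{johnsbeurle,bilbao}.
They are local, lossless, and symmetric, and they carry extra variables.
The rectilinear scheme for sound has $2d$ variables per node and speed $1/\sqrt d$.
The symmetrical condensed node for Maxwell's equations has $12$ variables \cite{johns}.
We know of no earlier lossless one-step scheme that has the full cubic symmetry about each pixel and fewer variables.

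Our proofs borrow two devices: Butterworth's polynomials \cite{butterworth}, and the product of two reflections from Szegedy's quantum walk \cite{szegedy}.

\section{Geometric Images and Wave Systems}\label{sec:systems}

We first fix the contents of a pixel and the equations to be emulated.
We then describe the subspaces to which symmetry confines a plane wave.

\subsection{State types and wave systems}

Let $d\ge2$, and let $B_d$ be the group of signed permutation matrices.
We write $r_j$ for the reflection that negates coordinate $j$, and $s$ for the reflection that swaps coordinates $1$ and $2$.
The pixel spacing and the time step both equal $1$.

\begin{definition}[state type, geometric image]
A \emph{state type} is a finite-dimensional real inner product space $V$ with an orthogonal action $\rho$ of $B_d$.
We put $J=\rho(-I)$.
A \emph{geometric image} of sidelength $N$ is a function $A:(\Z/N\Z)^d\to V$, and its \emph{energy} is $\norm A^2=\sum_{\bar\imath}|A(\bar\imath)|^2$.
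The group acts by $(g\cdot A)(\bar\imath)=\rho(g)A(g^{-1}\bar\imath)$.
\end{definition}

Any collection of tensor channels from \cite{gregory}, of any orders and parities, is a state type.
So is any invariant subspace, such as the symmetric $2$-tensors.

\begin{definition}[wave system]
A \emph{wave system} on $V$ is an equation $\partial_tu=\sum_jW_j\partial_ju$ with constant symmetric matrices $W_j$ such that $W(\xi)=\sum_j\xi_jW_j$ satisfies
\begin{equation}\label{eq:cov}
 W(g\xi)=\rho(g)W(\xi)\rho(g)^{-1}\qquad\text{for all }g\in B_d~.
\end{equation}
It is \emph{coordinate-free} if $\rho$ extends to an orthogonal action of $O(d)$ for which \eqref{eq:cov} still holds.
\end{definition}

We call any matrix function of $\xi$ \emph{equivariant} if it satisfies \eqref{eq:cov}.
Taking $g=-I$ shows that $W(\xi)$ anticommutes with $J$.

\subsection{Sectors}

\begin{definition}[sector, frequency]
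Let $w\in\Z^d$ be nonzero.
A \emph{sector along $w$} is the common kernel of a set of operators $\sum_h\alpha_h\rho(h)$, where the $\alpha_h$ are real and $h$ ranges over the elements of $B_d$ that fix $w$.
Both $J$ and $W(w)$ preserve every sector along $w$.
Since they anticommute, the eigenvalues of $W(w)$ on a two-dimensional sector are $\pm\lambda$ for some $\lambda\ge0$, the \emph{frequency} of the sector.
\end{definition}

The corresponding plane wave has speed $\lambda/|w|$.

\begin{definition}[two-component wave]
A coordinate-free system has a \emph{two-component wave of speed $c>0$} if some joint eigenspace of $\rho(r_2),\dots,\rho(r_d)$ is two-dimensional and, as a sector along $e_1$, has frequency $c$.
\end{definition}

The three classical wave equations all have one.
\begin{itemize}
\item \textbf{Sound:} $\partial_tp=-c\,\nabla\cdot v$ and $\partial_tv=-c\,\nabla p$, with a scalar $p$ and a vector $v$. The components are $(p,v_1)$.
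\item \textbf{Light ($d=3$):} $\partial_tE=c\,\nabla\times B$ and $\partial_tB=-c\,\nabla\times E$, with a vector $E$ and a pseudovector $B$. The components are the second of $E$ and the third of $B$.
\item \textbf{Isotropic elasticity:} the state is a velocity $v$ and a symmetric stress $\sigma$, with kinetic plus elastic energy as the squared norm. The components are $(v_2,\sigma_{12})$, and $c$ is the shear speed.
\end{itemize}

\section{Emulators and equivariance}\label{sec:equivariance}

Let $Q_m=\{-m,\dots,m\}^d$, where $m\ge1$.

\begin{definition}[emulator]
An \emph{emulator of radius $m$} is a map $F(A)(\bar\imath)=\phi\big((A(\bar\imath+a))_{a\in Q_m}\big)$, where $\phi:V^{Q_m}\to V$ is an arbitrary function.
It is \emph{equivariant} if $F(g\cdot A)=g\cdot F(A)$ for all $g\in B_d$ and all images $A$.
It is \emph{consistent} with $W$ if it advances affine images exactly:
\[
 \phi\Big(\big(u_0+\textstyle\sum_ja_ju_j\big)_{a\in Q_m}\Big)=u_0+\sum_jW_ju_j\qquad\text{for all }u_0,\dots,u_d\in V~.
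\]
\end{definition}

For example, a network with $m$ convolutions of sidelength $3$ and pixelwise nonlinearities has radius $m$, whatever its widths and hidden tensor orders.

\begin{definition}[defect]
The \emph{defect} of $F$ at sidelength $N$ is the least $\epsilon\in[0,\infty]$ such that all images $A,A'$ of that sidelength satisfy
\begin{equation}\label{eq:defect}
 \norm{F(A)-F(A')}^2\le(1+\epsilon)\norm{A-A'}^2\qquad\text{and}\qquad\norm{F(A)}^2\ge(1-\epsilon)\norm A^2~.
\end{equation}
We call $F$ \emph{lossless} if the defect is zero.
\end{definition}

A linear emulator has the form $F(A)(\bar\imath)=\sum_{a\in Q_m}K_aA(\bar\imath+a)$, and its \emph{symbol} is $U(\xi)=\sum_aK_ae^{ia\cdot\xi}$.
It is consistent exactly when $U(\xi)=I+iW(\xi)+O(|\xi|^2)$, and it is lossless at every sidelength exactly when $U$ is unitary.
It is equivariant exactly when $K_{ga}=\rho(g)K_a\rho(g)^{-1}$, that is, when $U$ is equivariant.
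This is the isotropy condition of \cite{gregory}, so we call linear equivariant emulators \emph{geometric convolutions}.

Without equivariance, the standard paraunitary factors \cite{vaidbook} solve the problem.

\begin{proposition}\label{prop:baseline}
If $\norm{W_j}\le m$ for all $j$, then some linear emulator of radius $m$ is consistent with $W$ and lossless at every sidelength.
\end{proposition}

With equivariance, no rule does, however nonlinear.

\begin{theorem}\label{thm:barrier}
Let $W$ be a coordinate-free wave system with a two-component wave of speed $c$.
There is a constant $C$, depending only on the system, such that the following hold for all $m\ge1$ and $N>4m$.
\begin{enumerate}
\item Every equivariant emulator of radius $m$ that is consistent with $W$ has defect at least $(Cm)^{-2m}$ if $c\notin\Z$, and at least $(Cm)^{-4m}$ if $c\in\Z$.
\item Some geometric convolution of radius $m$ is consistent with $W$ and has defect at most $(C/m)^{2m}$.
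\end{enumerate}
\end{theorem}

See Appendix~\ref{app:barrier} for both proofs.
For these systems, a consistent lossless equivariant network needs a receptive field comparable to the image: with filters of sidelength $3$, its depth is at least $N/4$.
If a defect $\epsilon$ is tolerated at all large sidelengths, the least radius is $\Theta\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ as $\epsilon\to0$, for every fixed $c>0$.

\section{Lossless Architectures}\label{sec:architectures}

Hidden channels cannot get around Theorem~\ref{thm:barrier}, but channels that are carried from one time step to the next can.

\begin{definition}[realizable]
A wave system is \emph{realizable} if, for some $m$ and some $N>4m$, it has a consistent equivariant emulator of radius $m$ that is lossless at sidelength $N$.
\end{definition}

By Lemma~\ref{lem:linear} below, the emulator can then be taken to be a geometric convolution that is lossless at every sidelength.

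In the plane, the two eigenspaces of $\rho(r_2)$ are sectors along $(1,0)$, which we call the \emph{axis sectors}.
The two eigenspaces of $\rho(s)$ are sectors along $(1,1)$, the \emph{diagonal sectors}.
These four subspaces decide realizability for every state type.

\begin{theorem}\label{thm:plane}
A wave system in dimension $d=2$ is realizable if and only if
\begin{enumerate}
\item[(i)] every two-dimensional axis or diagonal sector has integer frequency, and
\item[(ii)] if both diagonal sectors are two-dimensional, then their frequencies have the same parity.
\end{enumerate}
\end{theorem}

\begin{remark}
For planar elasticity with square symmetry, the two-dimensional sectors are the shear waves along the axis and the diagonal, with speeds $c_0$ and $c_{45}$.
So the system is realizable exactly when $c_0$ and $\sqrt2\,c_{45}$ are integers.
Suitable anisotropic crystals have lossless equivariant emulators, and isotropic solids have none.
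\end{remark}

In three dimensions, scalars, vectors, pseudovectors, and pseudoscalars are the exterior powers $\Lambda^0,\Lambda^1,\Lambda^2,\Lambda^3$ of $\R^3$.
A wave system can only couple consecutive ones, through the gradient, curl, and divergence.

\begin{theorem}\label{thm:space}
Let $d=3$, and let $V$ consist of $n_k$ channels of type $\Lambda^k$ for $k=0,\dots,3$.
A wave system on $V$ is realizable if and only if its coupling between $\Lambda^k$ and $\Lambda^{k+1}$ vanishes whenever $n_k=n_{k+1}=1$.
\end{theorem}

For example, the fluid states of \cite{gregory} consist of density, pressure, and velocity.
The Euler equations linearized at rest describe sound together with a motionless scalar, the entropy.
This system is realizable for $d=2$ and $d=3$ at every speed.
It stops being realizable when the motionless scalar is dropped.

This suggests adding channels on purpose.
A \emph{lossless extension} of a system $W$ on $V$ is a geometric convolution with unitary symbol on a state type $V\oplus Z$, whose block from $V$ to $V$ is consistent with $W$.
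Nothing else is required of $Z$ or of the other blocks, and the radius is arbitrary.

\begin{theorem}\label{thm:minimal}
For every speed $c>0$, the least value of $\dim(V\oplus Z)$ in a lossless extension is $4$ for sound with $d=2$, $5$ for sound with $d=3$, and $9$ for light.
It is attained by adding one scalar to sound and one vector to light.
\end{theorem}

Table~\ref{tab} compares these numbers with the classical schemes.
The proofs of the three theorems are in Appendices~\ref{app:space}--\ref{app:minimal}.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
system & physical state & transmission-line scheme & minimum\\
\midrule
sound, $d=2$ & 3 & 4 & \textbf{4}\\
sound, $d=3$ & 4 & 6 & \textbf{5}\\
light, $d=3$ & 6 & 12 & \textbf{9}\\
\bottomrule
\end{tabular}
\caption{Real components per pixel.}\label{tab}
\end{table}

\section{Discussion}

For the classical wave equations in their usual variables, a consistent one-step emulator cannot be local, equivariant, and lossless at once.
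Averaging the emulator of Proposition~\ref{prop:baseline} over $B_d$ keeps it consistent and nonexpansive, so the average must dissipate energy.
For sound and light in two or three dimensions, one more geometric channel removes the conflict.

One limitation is that the unavoidable defect decays very quickly with the radius.
The theorem rules out exact guarantees, such as orthogonal parameterizations on the physical channels, but it does not predict visible drift in a deep network.
Another is that we treat one-step local rules and the pixelwise energy.
Leapfrog schemes conserve a modified energy that couples neighboring pixels.
The trained models of \cite{gregory} read four past states, and they use pooling or image-wide statistics.
Theorem~\ref{thm:barrier} does not apply to either.

Several questions remain.
For integer speeds there is a gap between the exponents $2m$ and $4m$.
We have not classified higher-order tensors in three dimensions.
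We also do not know whether one extra scalar suffices for sound when $d\ge4$, because the identity in Lemma~\ref{lem:sphere} is special to three variables.

\appendix

\section{Proofs}\label{app:proofs}

It is convenient to make symbols real.
Let $D$ be multiplication by $1$ where $J=1$ and by $i$ where $J=-1$.
It is unitary, it commutes with $\rho$, and $\overline D=JD$.
The symbol of a geometric convolution satisfies $\overline{U(\xi)}=U(-\xi)=JU(\xi)J$, so its \emph{real form} $R=D^{-1}UD$ has real entries.
Conversely, if $R$ is a real equivariant trigonometric polynomial, then $U=DRD^{-1}$ satisfies $U(-\xi)=JU(\xi)J=\overline{U(\xi)}$, so it is the symbol of a geometric convolution.
The symbol is unitary exactly when $R$ is orthogonal.
Since $W$ exchanges the eigenspaces of $J$, consistency becomes
\begin{equation}\label{eq:real}
 R(\xi)=I+W(\xi)J+O(|\xi|^2)~.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

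We begin with the baseline and two lemmas.

\begin{proof}[Proof of Proposition~\ref{prop:baseline}]
It suffices to treat $m=1$, since we can take the $m$th power of an emulator for $W/m$.
Because $J$ anticommutes with $W_j$, the matrices $J(I-W_j^2)^{1/2}\pm W_j$ are symmetric and square to $I$.
Hence $P_j^\pm=\frac12\big(I+J(I-W_j^2)^{1/2}\pm W_j\big)$ are orthogonal projections with $P_j^+-P_j^-=W_j$.
For a projection $P$ we have $e^{itP}=I-P+e^{it}P$.
So $U(\xi)=\prod_je^{i\xi_jP_j^+}e^{-i\xi_jP_j^-}$ is a unitary, consistent symbol of radius $1$ with real coefficients.
\end{proof}

The first lemma says that nonlinearity does not help.
In it, $\lesssim$ hides a factor $\kappa m^\kappa$, where $\kappa$ depends only on $d$ and $\dim V$.

\begin{lemma}\label{lem:linear}
Let $F$ be an equivariant emulator of radius $m$ that is consistent with $W$ and has defect $\epsilon\le1$ at a sidelength $N>4m$.
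Then there is a geometric convolution of radius $m$ whose symbol satisfies
\[
 \sup_\xi\norm{U(\xi)^*U(\xi)-I}\lesssim\epsilon~,\qquad
 \norm{U(0)-I}+\sum_j\norm{\partial_jU(0)-iW_j}\lesssim\sqrt\epsilon~.
\]
\end{lemma}

The idea is that $F$ can hardly decrease any inner product, while it nearly preserves the sum of the inner products over all translates.
So it nearly preserves each one.

\begin{proof}
We identify each box $Q_n$ with its image in the torus.
Put $k(A,A')=\ip{FA}{FA'}-\ip A{A'}$.
Expanding $\norm{FA-FA'}^2$ and using \eqref{eq:defect} gives
\begin{equation}\label{eq:klower}
 k(A,A')\ge-\tfrac\epsilon2\big(\norm A^2+\norm{A'}^2+\norm{A-A'}^2\big)\ge-3\epsilon
 \qquad\text{if }\norm A,\norm{A'}\le1~.
\end{equation}
Let $\mathcal B$ be the set of images of norm at most $1$ supported in $Q_{2m}$, and let $\Sigma A=\sum_{\bar\imath}A(\bar\imath)$.
Consistency gives $\phi(0)=0$.
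So for $A\in\mathcal B$, the image $FA$ is supported in $Q_{3m}$ and has norm at most $\sqrt2$.

First we show that $F$ nearly preserves $\Sigma$.
Let $u\in V$ be a unit vector, let $q$ be the number of pixels in $Q_{4m}$, and let $A'$ equal $u/\sqrt q$ on $Q_{4m}$ and zero elsewhere.
By consistency, $FA'=A'$ on $Q_{3m}$.
Thus $k(A,A')=\ip{\Sigma FA-\Sigma A}{u}/\sqrt q$ for $A\in\mathcal B$.
Since $u$ is arbitrary, \eqref{eq:klower} gives $|\Sigma FA-\Sigma A|\lesssim\epsilon$.

Next let $A,A'\in\mathcal B$, and let $L_\tau$ be translation by $\tau$.
Summing over the torus,
\[
 \sum_\tau k(A,L_\tau A')=\ip{\Sigma FA}{\Sigma FA'}-\ip{\Sigma A}{\Sigma A'}\lesssim\epsilon~.
\]
Only $\tau\in Q_{6m}$ contribute, and every term is at least $-3\epsilon$.
Therefore $|k(A,A')|\lesssim\epsilon$.

Now fix an orthonormal basis of $V$, and let the images $\delta_i$ consist of one basis vector at one pixel.
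Define a linear map $L$ by $L\delta_i=F\delta_i$.
It commutes with translations and has radius $m$.
For $A=\sum_i\alpha_i\delta_i\in\mathcal B$ we have $\sum_i|\alpha_i|\lesssim1$ and
\begin{align*}
 \norm{LA}^2-\norm A^2&=\sum_{i,j}\alpha_i\alpha_jk(\delta_i,\delta_j)~,\\
 \norm{FA-LA}^2&=k(A,A)-2\sum_i\alpha_ik(A,\delta_i)+\sum_{i,j}\alpha_i\alpha_jk(\delta_i,\delta_j)~.
\end{align*}
Both are $\lesssim\epsilon$ in absolute value.
Since $F$ is equivariant and $\mathcal B$ is invariant, the same bounds hold for $L^g=gLg^{-1}$, for each $g\in B_d$.
The average $\bar L=\avg_gL^g$ is a geometric convolution of radius $m$, and
\begin{equation}\label{eq:close}
 \norm{\bar LA-FA}\lesssim\sqrt\epsilon\qquad\text{for }A\in\mathcal B~.
\end{equation}
The identity $\norm{\bar LA}^2=\avg_g\norm{L^gA}^2-\avg_g\norm{L^gA-\bar LA}^2$ then gives $\big|\norm{\bar LA}^2-\norm A^2\big|\lesssim\epsilon$ on $\mathcal B$.

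Let $U$ be the symbol of $\bar L$.
Because $N>4m$, the box $Q_{2m}$ embeds in the torus.
So the Fourier coefficients of $U^*U-I$ are the blocks of $\bar L^*\bar L-I$ between pixel $0$ and the pixels of $Q_{2m}$.
By polarization they are $\lesssim\epsilon$, which proves the first bound.
For the second, take $A(a)=u$ or $A(a)=a_ju$ on $Q_m$ and zero elsewhere, scale $A$ to norm $1$, and evaluate \eqref{eq:close} at pixel $0$.
\end{proof}

\begin{lemma}\label{lem:integer}
Let $P(t)=\sum_{|k|\le\ell}p_ke^{ikt}$ with $\ell\ge1$.
Suppose that $\big||P(t)|^2-1\big|\le\theta^{2\ell}$ for all real $t$, where $0\le\theta\le\frac12$.
Then $P'(0)/(iP(0))$ is within $4\ell\theta$ of an integer.
If $\theta=0$, then $P$ has a single term.
\end{lemma}

\begin{proof}
Let $p(z)=\sum_kp_kz^k$.
The Laurent polynomial $h(z)=p(z)\overline{p(1/\bar z)}-1$ has exponents in $[-2\ell,2\ell]$.
The maximum principle, applied to $z^{2\ell}h(z)$ and $z^{2\ell}h(1/z)$ on the unit disk, gives
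\[
 |h(z)|\le\big(\theta\max(|z|,|z|^{-1})\big)^{2\ell}~.
\]
At a nonzero root of $p$ we have $h=-1$.
So there are no such roots if $\theta=0$, and otherwise each has modulus at most $\theta$ or at least $1/\theta$.
Write $p(z)=\alpha z^n\prod_j(z-z_j)$ with at most $2\ell$ nonzero roots $z_j$.
Then
\[
 \frac{P'(0)}{iP(0)}=\frac{p'(1)}{p(1)}=n+\sum_j\frac1{1-z_j}~,
\]
and each summand is within $2\theta$ of $1$ or of $0$.
\end{proof}

We apply this to sectors as follows.
Let $R$ be the real form of a geometric convolution of radius $m$, and let $S$ be a two-dimensional sector along $w$ with frequency $\lambda$.
The matrix $R(tw)$ commutes with $\rho(h)$ whenever $hw=w$, so it preserves $S$.
On $S$, the map $W(w)J$ is antisymmetric with square $-\lambda^2$.
Hence we can identify $S$ isometrically with $\mathbb C$ so that $W(w)J$ is multiplication by $i\lambda$.
Applying $R(tw)$ to the unit vector $1\in S$ gives a trigonometric polynomial
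\begin{equation}\label{eq:P}
 P(t)=R(tw)1\qquad\text{of degree at most }m\textstyle\sum_j|w_j|~.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
First we prove the lower bound.
If $c\notin\Z$, let $S$ be the sector of the two-component wave, and put $w=e_1$, $\lambda=c$, $\ell=m$.
If $c\in\Z$, rotate that sector by $45^\circ$ in the first two coordinates.
This rotation conjugates $r_2$ to $s$ and commutes with $r_3,\dots,r_d$.
Since $W$ is coordinate-free, we obtain a two-dimensional sector $S$ along $w=e_1+e_2$ with frequency $\lambda=\sqrt2\,c$, and we put $\ell=2m$.
In both cases $\Delta=\operatorname{dist}(\lambda,\Z)$ is positive.

Suppose that an emulator has defect $\epsilon<(Cm)^{-2\ell}$.
Apply Lemma~\ref{lem:linear} and form $P$ as in \eqref{eq:P}.
The hidden factors are polynomial in $m$, so there is a constant $C_0\ge1$, independent of $m$, $N$, and $C$, with
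\[
 \big||P(t)|^2-1\big|\le C_0^m\epsilon~,\qquad|P(0)-1|+|P'(0)-i\lambda|\le C_0^m\sqrt\epsilon~.
\]
If $C\ge32C_0/\Delta$, the first bound is at most $(\Delta/16\ell)^{2\ell}$ and the second is at most $C_0/C$.
By Lemma~\ref{lem:integer}, $P'(0)/(iP(0))$ is within $\Delta/4$ of an integer.
For $C$ large in terms of $C_0$, $\lambda$, and $\Delta$, it is also within $\Delta/4$ of $\lambda$.
This contradicts the definition of $\Delta$.

Now we prove the upper bound.
The Butterworth polynomial is $\beta(z)=\prod_{k=1}^m(1+\omega_kz)$, where $\omega_k=e^{i\pi(2k-m-1)/(2m)}$.
Its coefficients are real.
The numbers $\omega_k^2$ are the $m$th roots of $(-1)^{m+1}$, so for real $x$
\[
 |\beta(ix)|^2=\prod_k(1+\omega_k^2x^2)=1+x^{2m}~.
\]
Also $\beta'(0)=\sum_k\omega_k=1/\sin\frac\pi{2m}$.
Put $M(\xi)=\sin\frac\pi{2m}\cdot W(\sin\xi_1,\dots,\sin\xi_d)$ and $U=\beta(iM)$.
This is the symbol of a consistent geometric convolution of radius $m$, and $U^*U=I+M^{2m}$.
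Its defect is at most $\sup_\xi\norm{M(\xi)}^{2m}\le(C/m)^{2m}$ once $C\ge\frac\pi2\sum_j\norm{W_j}$.
\end{proof}

We record the exact case for later use.

\begin{lemma}\label{lem:exact}
Let $R$ be the real form of a lossless extension of $W$, possibly with $Z=0$.
Let $S$ be a two-dimensional sector of $V\oplus Z$ along $w$ that lies in $V$.
Then its frequency $\lambda$ is an integer, and $R(tw)$ rotates $S$ by the angle $\lambda t$, for a suitable orientation of $S$.
\end{lemma}

\begin{proof}
Since $R(tw)$ preserves $S\subset V$, it agrees on $S$ with its block from $V$ to $V$.
So \eqref{eq:P} satisfies $|P|=1$, $P(0)=1$, and $P'(0)=i\lambda$.
By Lemma~\ref{lem:integer}, $P(t)=e^{i\lambda t}$ with $\lambda\in\Z$.
By continuity, $R(tw)$ preserves the orientation of $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:space}}\label{app:space}

By Lemma~\ref{lem:linear} with $\epsilon=0$, a system is realizable exactly when some orthogonal equivariant trigonometric polynomial $R$ satisfies \eqref{eq:real}.

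\begin{properties}
Realizability is preserved by the following operations.
\begin{enumerate}
\item Adding or negating systems on $V$: multiply or transpose the matrices $R$.
\item Conjugating by an orthogonal map that commutes with $\rho$: conjugate $R$.
\item Extending by zero to $V\oplus Z$: use $R\oplus I$.
\item For $d=2$, multiplying $\rho$ by a character $\chi:B_2\to\{\pm1\}$: this changes neither \eqref{eq:cov} nor $J$, because $\chi(-I)=\chi(r_1)\chi(r_2)=1$.
\end{enumerate}
\end{properties}

\begin{lemma}\label{lem:reflect}
Let $X\subset V$ be an invariant subspace on which $J$ is a scalar, with inclusion $\iota$.
Let $u(\xi):X\to V$ be a smooth equivariant family of isometries such that $uu^\top$ is a trigonometric polynomial.
Suppose that $u=\iota+\Gamma(\xi)+O(|\xi|^2)$, where $\Gamma(\xi):X\to X^\perp$ is linear in $\xi$.
Then $2(\Gamma+\Gamma^\top)$ is realizable, where $\Gamma$ is extended by zero on $X^\perp$.
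\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $X$.
The product of reflections $R=(2uu^\top-I)(2\Pi-I)$ is an orthogonal equivariant trigonometric polynomial.
From $uu^\top=\Pi+\Gamma+\Gamma^\top+O(|\xi|^2)$ we get $R=I+2(\Gamma-\Gamma^\top)+O(|\xi|^2)$.
If $J=\pm1$ on $X$, then $\Gamma J=\pm\Gamma$, and $J\Gamma=\mp\Gamma$ by equivariance.
Hence $\Gamma-\Gamma^\top=\pm(\Gamma+\Gamma^\top)J$, and Property~1 removes the sign.
\end{proof}

The main ingredient is an equivariant polynomial map from the torus of frequencies to a sphere with only two scalar coordinates.
From now on we write $x_j=\cos\xi_j$ and $y_j=\sin\xi_j$.

\begin{lemma}\label{lem:sphere}
Let $d\in\{2,3\}$.
There are real $B_d$-invariant trigonometric polynomials $f_1,f_2$ and an $\R^d$-valued one $b$, with $b(g\xi)=g\,b(\xi)$, such that
\[
 f_1^2+f_2^2+|b|^2=1\qquad\text{and}\qquad b(\xi)=\mu\xi+O(|\xi|^2)\text{ for some }\mu\ne0~.
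\]
\end{lemma}

\begin{proof}
Let $d=3$, and let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric polynomials in $x_1,x_2,x_3$.
Put
\[
 b_j=y_j(2\sigma_1-3x_j)~,\qquad f_1=\sigma_1^2-4\sigma_2-\tfrac92~,\qquad f_2=\sqrt2\,\big(\sigma_2-\tfrac92\big)~.
\]
These have the required symmetry, and $b=3\xi+O(|\xi|^2)$.
Newton's identities for $p_k=\sum_jx_j^k$ read
\[
 p_2=\sigma_1^2-2\sigma_2~,\quad p_3=\sigma_1^3-3\sigma_1\sigma_2+3\sigma_3~,\quad p_4=\sigma_1^4-4\sigma_1^2\sigma_2+2\sigma_2^2+4\sigma_1\sigma_3~.
\]
They give
\begin{align*}
 \sum_j(2\sigma_1-3x_j)^2&=9p_2=9(\sigma_1^2-4\sigma_2)+18\sigma_2~,\\
 \sum_jx_j^2(2\sigma_1-3x_j)^2&=4\sigma_1^2p_2-12\sigma_1p_3+9p_4=(\sigma_1^2-4\sigma_2)^2+2\sigma_2^2~.
\end{align*}
The first line minus the second is $|b|^2$.
Completing both squares gives $|b|^2=\frac{243}4-f_1^2-f_2^2$, and we divide $b,f_1,f_2$ by $\sqrt{243}/2$.
For $d=2$, set $\xi_3=0$, which makes $b_3=0$.
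\end{proof}

Next we describe the wave systems on a sum of exterior powers.
Let $e_S$, for $S\subset\{1,\dots,d\}$, be the usual basis of the exterior algebra.
By \eqref{eq:cov}, $W_j$ anticommutes with $\rho(r_j)$ and commutes with the other $\rho(r_i)$.
So it sends $e_S$, in any channel, to a combination of copies of $e_{S\triangle\{j\}}$.
Permutations act transitively on the pairs $(j,S)$ with $j\notin S$ and $|S|=k$.
Hence the block of $W(\xi)$ from a $\Lambda^k$ channel to a $\Lambda^{k+1}$ channel is determined by one entry, and it must be a multiple of $\xi\wedge{}$.
Thus a wave system is given by arbitrary \emph{coupling matrices} $T_k\in\R^{n_{k+1}\times n_k}$, the blocks in the opposite direction being the transposes.
In particular, it is coordinate-free.

\begin{lemma}\label{lem:double}
Let $d\in\{2,3\}$ and $nn'\ge2$.
Every wave system on $n$ copies of $\Lambda^k$ and $n'$ copies of $\Lambda^{k+1}$ is realizable.
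\end{lemma}

\begin{proof}
Let $Y$ be one of the two types that occurs at least twice, and let $X$ be the other.
Let $H(\xi):X\to Y$ be $b(\xi)\wedge{}$ or its transpose, as appropriate.
The exterior product with $b$ squares to zero, and its anticommutator with its transpose is $|b|^2$.
So $HH^\top H=|b|^2H$ in both cases.
Define $u:X\to X\oplus Y\oplus Y$ by
\[
 u=\big(I-2H^\top H,\ 2f_1H,\ 2f_2H\big)~.
\]
By Lemma~\ref{lem:sphere},
\[
 u^\top u=I+4\big(-1+|b|^2+f_1^2+f_2^2\big)H^\top H=I~.
\]
Since $f_1(0)^2+f_2(0)^2=1$ and $\mu\ne0$, Lemma~\ref{lem:reflect} realizes a nonzero coupling of rank one from the $X$ channels to the $Y$ channels.
Write it as $\eta\zeta^\top$ with $|\zeta|=1$.
Mixing channels orthogonally (Property~2) replaces $\zeta$ by any unit vector and $\eta$ by any vector of the same length.
In dimension at least two, every vector is a sum of vectors of a prescribed positive length.
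So Property~1 gives every coupling of rank one, and then every coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Suppose that $n_k=n_{k+1}=1$ and $T_k\ne0$, and let $S=\{2,\dots,k+1\}$.
Then $e_S$ and $e_1\wedge e_S$ span a joint eigenspace of $\rho(r_2)$ and $\rho(r_3)$.
This is a two-component wave of speed $|T_k|$, so the system is not realizable by Theorem~\ref{thm:barrier}.
Conversely, suppose that $n_kn_{k+1}\ge2$ whenever $T_k\ne0$.
Lemma~\ref{lem:double} realizes each coupling separately, and Properties~1 and~3 combine them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}\label{app:plane}

\begin{proof}
First we show necessity.
Condition (i) is Lemma~\ref{lem:exact}.
For (ii), let both diagonal sectors be two-dimensional, with frequencies $\lambda_1,\lambda_2$.
Then $\dim V=4$, and $R$ maps the torus of frequencies to $SO(4)$.
The loops $R(t,0)$ and $R(0,t)$, for $0\le t\le2\pi$, are conjugate by $\rho(s)$.
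So they have the same class in $\pi_1(SO(4))=\Z/2\Z$, and the loop $R(t,t)$, whose class is their sum, is contractible.
By Lemma~\ref{lem:exact}, this loop rotates two orthogonal planes by $\lambda_1t$ and $\lambda_2t$.
Its class is therefore $\lambda_1+\lambda_2$ modulo $2$, which proves (ii).

Now we show sufficiency.
The irreducible representations of $B_2$ are $\R^2$ and four characters.
We write a character as $\chi=(\alpha,\beta)$, where $\alpha=\chi(r_2)$ and $\beta=\chi(s)$.
Let $V$ contain $n$ copies of $\R^2$ and $n_\chi$ copies of $\chi$.
Since $J=-1$ on $\R^2$ and $J=1$ on the characters, $W=\sum_\chi W_\chi$, where $W_\chi$ couples the $\chi$ channels to the vector channels.
If $n=0$, then $W=0$, so assume $n\ge1$.

Call $\chi$ \emph{free} if every possible $W_\chi$ is realizable on $V$.
We have $\R^2\otimes\chi\cong\R^2$.
So by Property~4 and Lemma~\ref{lem:double} with $k=0$, $\chi$ is free if $n\,n_\chi\ge2$, and it is trivially free if $n_\chi=0$.
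By Property~1, it remains to realize $W_\chi$ for the characters with $n=n_\chi=1$.

Fix such a $\chi=(\alpha,\beta)$, and put $\chi'=(\alpha,-\beta)$ and $\chi''=(-\alpha,\beta)$.
The axis sector that contains $\chi$ has dimension $2+n_{\chi'}$, and the diagonal sector that contains it has dimension $2+n_{\chi''}$.
By Property~4 we may take $\chi$ to be trivial.
Then $x_1-x_2$ transforms by $\chi'$, and $y_1y_2$ transforms by $\chi''$.
The map $W_\chi(\xi)$ sends the unit scalar to $t_\chi\xi$ for some $t_\chi\in\R$.
So the two sectors, when two-dimensional, have frequencies $|t_\chi|$ and $\sqrt2\,|t_\chi|$ respectively.
There are four cases.

\emph{Neither $\chi'$ nor $\chi''$ occurs.}
Then (i) forces $t_\chi=0$.

\emph{Both occur.}
For $0\le\tau\le1$, define a vector in $\chi\oplus\R^2\oplus\chi'\oplus\chi''$ by
\[
 u=\Big(1-\tau^2(1-x_1x_2),\ \ \tau\,(y_1x_2,\ x_1y_2),\ \ \tau\sqrt{1-\tau^2}\,(x_1-x_2),\ \ \tau\sqrt{2-\tau^2}\,y_1y_2\Big)~.
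\]
It has unit length, because the coefficients of $\tau^2$ and $\tau^4$ in $|u|^2$ vanish by the identities
\[
 y_1^2x_2^2+x_1^2y_2^2+(x_1-x_2)^2+2y_1^2y_2^2=2(1-x_1x_2)~,\qquad(x_1-x_2)^2+y_1^2y_2^2=(1-x_1x_2)^2~.
\]
Lemma~\ref{lem:reflect} realizes $W_\chi$ with $t_\chi=2\tau$.
By Property~1, $\chi$ is free.

\emph{Only $\chi''$ occurs.}
Then (i) gives $t_\chi\in\Z$.
With $\hat x_j=\cos(\xi_j/2)$ and $\hat y_j=\sin(\xi_j/2)$, the vector
\[
 u=\big(\hat x_1\hat x_2,\ \ (\hat y_1\hat x_2,\ \hat x_1\hat y_2),\ \ \hat y_1\hat y_2\big)\in\chi\oplus\R^2\oplus\chi''
\]
has unit length, and $uu^\top$ is a trigonometric polynomial in $\xi$.
Lemma~\ref{lem:reflect} realizes $t_\chi=1$, and Property~1 gives all integers.

\emph{Only $\chi'$ occurs.}
Then (i) gives $\sqrt2\,t_\chi\in\Z$.
Here we use the propagation step of the transmission-line scheme \cite{johnsbeurle}.
Let $p$ and $q$ be unit vectors of types $\chi$ and $\chi'$, and put $\pi_1=(p+q)/\sqrt2$ and $\pi_2=(p-q)/\sqrt2$.
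Let $R(\xi)$ rotate $\pi_j$ toward $e_j\in\R^2$ by the angle $\xi_j$, for $j=1,2$, and fix the orthogonal complement.
This is equivariant, because $s$ swaps $\pi_1$ and $\pi_2$ while each $r_j$ fixes both.
It realizes the system that sends $p$ to $\xi/\sqrt2$ and $q$ to $(\xi_1,-\xi_2)/\sqrt2$.
Replacing $q$ by $-q$, we obtain both coupling pairs $(t_\chi,t_{\chi'})=(1,\pm1)/\sqrt2$.

If $\chi'$ is free, we cancel its coupling and obtain $W_\chi$ alone, for any $t_\chi\in\Z/\sqrt2$.
Otherwise $n_{\chi'}=1$, and the second case applied to $\chi'$ shows that $(-\alpha,-\beta)$ does not occur.
Then $V=\chi\oplus\R^2\oplus\chi'$, and both diagonal sectors are two-dimensional.
Conditions (i) and (ii) say that $\sqrt2\,(t_\chi,t_{\chi'})$ is an integer combination of $(1,1)$ and $(1,-1)$.
So $W$ is realizable by Property~1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimal}}\label{app:minimal}

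\begin{proof}
Add one scalar to sound or one vector to light, and extend $W$ by zero.
The extended system is realizable by Lemma~\ref{lem:double}, which gives the upper bounds.
For sound, Theorem~\ref{thm:barrier} excludes $Z=0$, so $d+2$ is optimal.

For light, suppose that a lossless extension has $\dim Z\le2$.
A sector of $V\oplus Z$ is the sum of the sectors of $V$ and of $Z$ defined by the same equations.
By Lemma~\ref{lem:exact}, if its part in $V$ is two-dimensional with non-integer frequency, then its part in $Z$ is nonzero.
We use this in three directions, and we drop $\rho$ from the notation.

\emph{The axis.}
Coordinate permutations permute the joint eigenspaces of $r_1,r_2,r_3$ in $Z$, and the nonconstant sign patterns form orbits of size three.
Since $\dim Z\le2$, we have $r_1=r_2=r_3=J$ on $Z$.
So the sector $\{r_2u=-u,\ r_3u=u\}$ along $e_1$ has no part in $Z$.
Its part in $V$ is the two-component wave, and hence $c\in\Z$.

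\emph{The face diagonal.}
In $V$, the sectors $\{su=-u,\ r_3u=u\}$ and $\{su=u,\ r_3u=-u\}$ along $e_1+e_2$ are the two polarizations.
Each is two-dimensional with frequency $\sqrt2\,c\notin\Z$, so each has a nonzero part in $Z$.
Thus $J$ has both eigenvalues on $Z$.
Since $J$ commutes with $B_3$, the space $Z$ is a sum of two invariant lines.
The cyclic permutation $\gamma$ of the coordinates has order three, so it acts trivially on $Z$.

\emph{The body diagonal.}
It follows that the sector $\{u+\gamma u+\gamma^2u=0,\ su=u\}$ along $(1,1,1)$ has no part in $Z$.
Its part in $V$ is spanned by the vector $E=(1,1,-2)$ and the pseudovector $B=(1,-1,0)$.
Both are transverse to $(1,1,1)$, so the frequency is $\sqrt3\,c\notin\Z$.
This contradiction shows that $\dim Z\ge3$.
\end{proof}

\end{document}
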